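\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\newcommand{\R}{\mathbb R}
\newcommand{\gl}{\underline{g}}
\newcommand{\gu}{\overline{g}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Determination of Every Closed Convex Function, Univariate Ones Included, by the Graph of a Single Epsilon-Subdifferential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
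For a fixed $\epsilon>0$, the graph of the $\epsilon$-subdifferential of a univariate convex function is the region between two monotone curves. We prove that this region determines the function up to an additive constant and, apart from trivial cases, determines $\epsilon$ as well. The function is only assumed to be proper, lower semi-continuous and convex. The result extends to all locally convex spaces, where earlier integration theorems use arbitrarily small values of $\epsilon$. In finite dimension it yields a version of Attouch's theorem with a single $\epsilon$. Examples show that an inclusion between the graphs, or one of the two curves alone, is not enough.
\end{abstract}

\section{Introduction}

The $\epsilon$-subdifferential $\partial_\epsilon f$ of Br{\o}ndsted and Rockafellar~\cite{BR} records the slopes of a convex function up to a tolerance $\epsilon$. For univariate piecewise linear-quadratic (PLQ) functions, Bajaj, Hare and Lucet~\cite{BHL} computed it at a point. Kumar and Lucet~\cite{KL} then computed its whole graph for a fixed $\epsilon>0$ in linear time, in the form of the two curves $\gl=\inf\partial_\epsilon f$ and $\gu=\sup\partial_\epsilon f$. Their data structure evaluates these curves by referring back to $f$. This raises the inverse question: \emph{do the two curves, for one value of $\epsilon$, still determine $f$?}

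For $\epsilon=0$ the answer is the Moreau--Rockafellar theorem~\cite{R}: on a Banach space, $\partial f$ determines $f$ up to a constant. Outside Banach spaces $\partial f$ can be empty everywhere~\cite{BR}, and integration theorems are stated with $\epsilon$-subdifferentials; see Marcellin and Thibault~\cite{MT}, and~\cite{CGH} for nonconvex functions. The closest result we know is that of Hantoute and Mart\'inez-Legaz~\cite[Corollary~2]{HM}, see also~\cite{BMR}. It says that two functions with the same convex domain differ by a constant if, at each point of the domain, their $\epsilon$-subdifferentials intersect for all small $\epsilon>0$. The proof adds up subgradient inequalities along a segment and lets the accumulated error tend to zero, which is not possible when $\epsilon$ is fixed. Another line of work keeps $\epsilon=0$ and reduces the data to the slope~\cite{BCD,PSV}.

We show that one tolerance suffices, even if its value is unknown. For proper lower semi-continuous (lsc) convex functions $f,h$ and any $\epsilon,\delta>0$,
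\[
\gph\partial_\epsilon f=\gph\partial_\delta h\quad\Longrightarrow\quad h=f+\text{constant},
\]
and $\epsilon=\delta$ unless $f$ is an affine function on an affine subspace. The heart of the matter is the univariate case (Theorem~\ref{t:uni}). The statement in locally convex spaces (Theorem~\ref{t:lcs}) follows by restriction to lines.

On the real line, the two curves show at once that $f-h$ is constant along each staircase that bounces between them. For $f(x)=x^2/2$ this only says that $f-h$ is periodic, and the difficulty is to exclude such oscillations for an arbitrary $f$. If $f-h$ oscillates, the graphs of $\partial f$ and $\partial h$ enclose an infinite sequence of lobes of equal area. Following the components between two hypothetical solutions is a standard technique in geometric tomography~\cite[Chapter~5]{G}, but here the areas give no contradiction. We attach to each lobe a weighted entropy balance, and we prove that these numbers are all bounded below by a positive constant on average while their partial sums stay bounded.

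Section~\ref{s:prel} collects notations and known facts. Section~\ref{s:closed} treats univariate functions for which $\dom f$ or $\dom f^*$ is not open, and Section~\ref{s:open} treats the main case, in which both are open. Section~\ref{s:ext} passes to several variables, and Section~\ref{s:conc} lists some remaining questions.

\section{Preliminaries and Notations}\label{s:prel}

Let $\mathcal X$ be a real Hausdorff locally convex space, and let $\Gamma_0(\mathcal X)$ be the set of proper lsc convex functions on it. For $f\in\Gamma_0(\mathcal X)$ with conjugate $f^*$, put
\[
D_f(x,s)=f(x)+f^*(s)-\langle s,x\rangle\ \ge 0,\qquad
\partial_\epsilon f(x)=\{s\in\mathcal X^*: D_f(x,s)\le\epsilon\}.
\]
Thus $\gph\partial_\epsilon f=\{D_f\le\epsilon\}$ and $\gph\partial f=\{D_f=0\}$. For $x\in\dom f$ and $s\in\dom f^*$, the functions $D_f(x,\cdot)$ and $D_f(\cdot,s)$ are lsc and convex with infimum $0$. In particular, for $\epsilon>0$ the two projections of $\gph\partial_\epsilon f$ are $\dom f$ and $\dom f^*$.

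\begin{fact}[{\cite[Theorem 2.4.11]{Z}}]\label{f:support}
For $f\in\Gamma_0(\mathcal X)$, $x\in\dom f$, $d\in\mathcal X$ and $\epsilon>0$,
\[
\sup_{s\in\partial_\epsilon f(x)}\langle s,d\rangle=\inf_{t>0}\frac{f(x+td)-f(x)+\epsilon}{t}.
\]
\end{fact}

Until Section~\ref{s:ext} we take $\mathcal X=\R$. A prime denotes the right derivative, and $f'_-$ is the left derivative. A function $f\in\Gamma_0(\R)$ is continuous on its domain and locally Lipschitz on the interior. For $x\in\inte\dom f$ and $s\in\inte\dom f^*$,
\begin{equation}\label{e:sides}
s>f'(x)\iff x<(f^*)'_-(s),\qquad s<f'_-(x)\iff x>(f^*)'(s).
\end{equation}
For $x,y\in\dom f$ and $s,\sigma\in\dom f^*$, the definition of $D_f$ gives
\begin{equation}\label{e:four}
(y-x)(\sigma-s)=D_f(x,\sigma)+D_f(y,s)-D_f(x,s)-D_f(y,\sigma).
\end{equation}

In Sections~\ref{s:closed} and~\ref{s:open} we consider $f,h\in\Gamma_0(\R)$ and $\epsilon,\delta>0$ such that
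\[
G:=\gph\partial_\epsilon f=\gph\partial_\delta h .
\]
Then $I:=\dom f=\dom h$ and $J:=\dom f^*=\dom h^*$. As in~\cite{KL}, we write $\gl(x)=\inf\partial_\epsilon f(x)$ and $\gu(x)=\sup\partial_\epsilon f(x)$. We also set
\[
u=f-h\ \text{ on } I,\qquad v=h^*-f^*\ \text{ on } J .
\]
Since $u(x)-v(s)=D_f(x,s)-D_h(x,s)$, we have
\begin{equation}\label{e:uv}
s\in\partial f(x)\ \Rightarrow\ u(x)\le v(s),\qquad
s\in\partial h(x)\ \Rightarrow\ u(x)\ge v(s),
\end{equation}
and these inequalities are strict unless $s\in\partial f(x)\cap\partial h(x)$.

The problem has three symmetries. We may exchange $f$ and $h$, reflect $(x,s)$ to $(-x,-s)$, or \emph{transpose}, that is, replace $(f,h)$ by $(h^*,f^*)$. Transposition exchanges $x$ with $s$, $I$ with $J$, and $u$ with $v$.

If $I$ is a singleton then $u$ is constant. If $J$ is a singleton then $f$ and $h$ are affine with the same slope. We therefore assume that $I$ and $J$ have nonempty interior.

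\begin{lemma}\label{l:level}
If $x\in\inte I$ and $D_f(x,s)=\epsilon$, then $D_h(x,s)=\delta$, and so $u(x)-v(s)=\epsilon-\delta$.
\end{lemma}

\begin{proof}
The convex function $D_f(\cdot,s)$ has infimum $0<\epsilon$. Hence it equals $\epsilon$ at $x\in\inte I$ if and only if $x$ is an endpoint of $\{y:(y,s)\in G\}$. The same holds for $D_h(\cdot,s)$ and $\delta$.
\end{proof}

\section{Determining \texorpdfstring{$f$}{f} when a domain is not open}\label{s:closed}

This case includes the absolute value, and every PLQ function whose first or last piece is linear or infinite. An endpoint serves as an anchor to which all values of $u$ can be compared.

\begin{proposition}\label{p:closed}
If $I$ or $J$ is not open, then $\epsilon=\delta$ and $u$ is constant.
\end{proposition}

\begin{proof}
By symmetry, assume that $I$ has a least element $x_*$. Then $J$ is unbounded below. For $x\in\inte I$, Fact~\ref{f:support} gives
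\[
\gl(x)=\sup_{x_*\le y<x}\frac{f(x)-f(y)-\epsilon}{x-y}.
\]
So $\gl(x)$ is finite, and $\gl(x)\to-\infty$ as $x\downarrow x_*$ because $f$ is continuous on $I$. Since $D_f(x,\cdot)$ is continuous on $J$, we have $D_f(x,\gl(x))=\epsilon$. It follows that $\gl(x)<f'_-(x)$, that $\gl(x)\in\inte J$, and that
\[
u(x)-v(\gl(x))=\epsilon-\delta .
\]
The functions $D_f(x_*,\cdot)$ and $D_h(x_*,\cdot)$ are nondecreasing with infimum $0$, so $v(s)\to u(x_*)$ as $s\to-\infty$. Letting $x\downarrow x_*$ gives $\epsilon=\delta$.

Take $x_0\in\inte I$. As long as $x_n>x_*$, put $s_n=\gl(x_n)$ and choose $x_{n+1}\in\partial f^*(s_n)$. Then $x_{n+1}<x_n$ by~\eqref{e:sides}, and $u(x_{n+1})\le v(s_n)=u(x_n)$ by~\eqref{e:uv}. Moreover
\[
f(x_n)-f(x_{n+1})-s_n(x_n-x_{n+1})=\epsilon,\qquad s_n\in\partial f(x_{n+1}).
\]
As $f$ is locally Lipschitz on $\inte I$, the sequence cannot converge to an interior point. So it reaches $x_*$ or tends to it, and $u(x_*)\le u(x_0)$. Exchanging $f$ and $h$ gives the opposite inequality. Thus $u$ is constant on $\inte I$, and on $I$ by continuity.
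\end{proof}

\section{Determining \texorpdfstring{$f$}{f} when both domains are open}\label{s:open}

We now assume that $I$ and $J$ are open, as happens for every finite function of superlinear growth. We first describe the boundary of $G$. The Lipschitz behavior of $\partial_\epsilon f$ is classical~\cite{HU}, and we include a short proof of the form we need.

\begin{lemma}\label{l:g}
Each $g\in\{\gl,\gu\}$ is an increasing, locally bi-Lipschitz bijection from $I$ onto $J$. We have $\gl<f'_-\le f'<\gu$, and likewise for $h$. For $s=g(x)$,
\begin{equation}\label{e:slope}
g'(x)=\frac{s-f'(x)}{(f^*)'(s)-x}=\frac{s-h'(x)}{(h^*)'(s)-x}.
\end{equation}
Moreover $\epsilon=\delta$ and $u=v\circ\gl=v\circ\gu$.
\end{lemma}

\begin{proof}
For $x\in I$, the function $D_f(x,\cdot)$ tends to $+\infty$ at both ends of $J$. At a finite end this is lower semi-continuity, and at an infinite end it holds because $x$ is interior to $I$. So $D_f(x,\cdot)=\epsilon$ has exactly two solutions, $\gl(x)<f'_-(x)$ and $\gu(x)>f'(x)$. In the same way, $D_f(\cdot,s)=\epsilon$ has exactly one solution on each side of $\partial f^*(s)$. By~\eqref{e:sides}, both maps are bijections.

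Suppose $x<y$ and $\gu(y)\le s:=\gu(x)$. Then $s>f'(y)$, so $D_f(y,s)<D_f(x,s)=\epsilon$, which contradicts $s\ge\gu(y)$. Hence $\gu$ is increasing, and so is $\gl$ by reflection. Both are therefore homeomorphisms.

For $s=g(x)$ and $\sigma=g(y)$ we have
\[
0=D_f(y,\sigma)-D_f(x,s)=\int_x^y\bigl(f'(r)-s\bigr)\,dr+\int_s^\sigma\bigl((f^*)'(r)-y\bigr)\,dr .
\]
Letting $y\downarrow x$ gives the first equality in~\eqref{e:slope}, and the same argument applies to $h$. The numerator and denominator are locally bounded. They are also locally bounded away from zero, because $\gph g$ and $\gph\partial f$ are disjoint and closed in $I\times J$. So $g$ is locally bi-Lipschitz.

By Lemma~\ref{l:level}, $u=v\circ g+\epsilon-\delta$. The increasing homeomorphism $T=\gl^{-1}\circ\gu$ of $I$ therefore satisfies
\begin{equation}\label{e:T}
T(x)>x,\qquad u\circ T=u .
\end{equation}
Every orbit of $T$ meets a given interval $[x,T(x)]$, so $u$ is bounded. Finally $\sup u=\sup v$, since $f\le h+c$ is equivalent to $h^*\le f^*+c$. Hence $\epsilon=\delta$.
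\end{proof}

\emph{From here until Theorem~\ref{t:uni} we assume that $u$ is not constant.} The region where $\gph\partial f$ lies above $\gph\partial h$ is the open set
\[
\Omega^+=\{(x,s)\in I\times J: h'(x)<s<f'_-(x)\}
=\{(x,s)\in I\times J:(f^*)'(s)<x<(h^*)'_-(s)\}.
\]
Define $\Omega^-$ by exchanging $f$ and $h$. With countably many exceptions, the vertical sections of $\Omega^\pm$ have length $\max(\pm u'(x),0)$ and the horizontal sections have length $\max(\pm v'(s),0)$. If $(x,s)\in\Omega^+$, then $u$ is strictly increasing near $x$ and $v$ is strictly increasing near $s$. We also have
\begin{equation}\label{e:order}
(y-x)(\sigma-s)>0\qquad\text{for }(x,s)\in\Omega^+,\ (y,\sigma)\in\Omega^- .
\end{equation}
Indeed, $x\le y$ implies $s<f'_-(x)\le f'(y)<\sigma$, and $x\ge y$ implies $s>h'(x)\ge h'_-(y)>\sigma$.

Consider a maximal interval on which $u$ is nondecreasing and nonconstant. By~\eqref{e:T} it contains no interval $[x,T(x)]$, so it is compact. Delete the points at which $u$ takes its least or greatest value on it. We call the remaining open interval $X$ a \emph{rise} of $u$, and the open interval $u(X)$ its \emph{range}. Distinct rises have disjoint closures. Rises exist, because $\Omega^+\ne\emptyset$ by~\eqref{e:T}. The rises of $v$ are defined in the same way, and each of $\gl,\gu$ maps the rises of $u$ onto those of $v$, preserving order and ranges. The set $\Omega^+$ provides a third such correspondence.

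\begin{lemma}\label{l:lobes}
There is an order-preserving bijection $X\mapsto Y$ from the rises of $u$ to the rises of $v$ such that
\[
L:=\Omega^+\cap(X\times J)=\Omega^+\cap(I\times Y).
\]
It has the following properties.
\begin{enumerate}[(i)]
\item $\partial f(X)\cup\partial h(X)\subset\cl Y$ and $\partial f^*(Y)\cup\partial h^*(Y)\subset\cl X$.
\item $u(X)=v(Y)$.
\item The rise $\gl(X)$ lies strictly to the left of $Y$, and $\gu(X)$ strictly to the right.
\end{enumerate}
\end{lemma}

\begin{proof}
Each abscissa of $\Omega^+$ belongs to a rise of $u$, and each rise contains such an abscissa. Two points of $\Omega^+$ have abscissas in the same rise exactly when no point of $\Omega^-$ has its abscissa between theirs. The same statements hold for ordinates and $v$. By~\eqref{e:order} the two conditions are equivalent, and the resulting bijection preserves order.

(i) Let $x\in X$. Since $u(x)$ is interior to $u(X)$, there are points of $L$ with abscissas $x_1<x<x_2$. Their vertical sections lie in $Y$, so $h'(x_i)$ and $f'_-(x_i)$ belong to $\cl Y$. Monotonicity of $\partial f$ and $\partial h$ gives the first inclusion, and transposition gives the second.

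(ii) For $x\in X$ we have $v(h'(x))\le u(x)\le v(f'(x))$ by~\eqref{e:uv}. So $u(X)\subset\cl v(Y)$ by (i). Likewise $v(Y)\subset\cl u(X)$, and both ranges are open intervals.

(iii) Let $x$ be an abscissa of $L$ and $\sigma=f'_-(x)\in\cl Y$. As $\sigma\notin\partial h(x)$, we have $v(\sigma)>u(x)=v(\gu(x))$, although $\sigma<\gu(x)$. Since $v$ is nondecreasing on $\cl Y$, the point $\gu(x)$ lies to the right of $\cl Y$. For $\gl$, use $\sigma=h'(x)$.
\end{proof}

We call $L$ a \emph{lobe}; it need not be connected. After adding a constant to $h$, some rise has range $(0,A)$ with $A>0$. The rises with exactly this range form a locally finite family, since $u$ is locally Lipschitz, and $T$ permutes them. We list them in increasing order as $X_k$, $k\in\mathbb Z$, with corresponding rises $Y_k$ and lobes $L_k$. Each $L_k$ has area $A$. By Lemma~\ref{l:lobes} there are integers $p,q\ge1$ such that
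\begin{equation}\label{e:pq}
\gu(X_k)=Y_{k+p},\qquad \gl(X_k)=Y_{k-q}\qquad(k\in\mathbb Z).
\end{equation}
Below, $c$ and $C$ denote positive constants that depend only on $\epsilon,A,p,q$ and may change from line to line.

The distances from $z=(x,s)$ to the boundary of $G$ in the four compass directions are
\[
N=\gu(x)-s,\qquad S=s-\gl(x),\qquad E=\gl^{-1}(s)-x,\qquad W=x-\gu^{-1}(s).
\]
Replacing $f,h$ by $f(a\,\cdot),h(a\,\cdot)$ with $a>0$ transforms the plane by $(x,s)\mapsto(x/a,as)$. This preserves areas, the values of $u$, $v$ and $D_f$, and the products $NE$ and $SW$. To \emph{normalize at $k$} means to choose $a$ so that $X_k$ has length $1$.

\begin{lemma}\label{l:size}
After normalizing at $k$, the following quantities lie in $[c,C]$: the length of $Y_k$; the functions $N,S,E,W$ on $X_k\times Y_k$; the derivatives of $\gl,\gu$ on $X_k$; and the derivatives of $\gl^{-1},\gu^{-1}$ on $Y_k$.
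\end{lemma}

\begin{proof}
Write $X_k=(x_{2k},x_{2k+1})$ and $Y_k=(s_{2k},s_{2k+1})$, and put $a_j=x_{j+1}-x_j$ and $b_j=s_{j+1}-s_j$.

We claim that $a_jb_j\ge A$ for all $j$. For $j=2k$ this holds because $L_k\subset X_k\times Y_k$. For $j=2k+1$, the function $u$ goes from $A$ to $0$ on $[x_j,x_{j+1}]$, so the part of $\Omega^-$ over this interval has area at least $A$. By~\eqref{e:order} its ordinates lie between those of $L_k$ and those of $L_{k+1}$, hence in $[s_j,s_{j+1}]$.

By~\eqref{e:pq}, $\gl(x_i)=s_{i-2q}$ and $\gu(x_i)=s_{i+2p}$. So $(x_i,s_j)\in G$ whenever $|i-j|\le2$. For $|i-j|\le1$, identity~\eqref{e:four} now gives
\[
a_ib_j\le D_f(x_i,s_{j+1})+D_f(x_{i+1},s_j)\le2\epsilon .
\]
Thus $A\le a_jb_j\le2\epsilon$ and $a_{j\pm1}/a_j\le2\epsilon/A$. When $a_{2k}=1$, all $a_j$ and $b_j$ with $|j-2k|\le2(p+q)$ therefore lie in $[c,C]$.

Each of $N,S,E,W$ is the distance between a point of the rise of index $k$ and a point of a different rise, whose index differs from $k$ by $p$ or $q$. Such a distance lies in $[c,C]$. By Lemma~\ref{l:lobes}(i), the same applies to the absolute values of the numerator and denominator in~\eqref{e:slope}.
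\end{proof}

Let $\chi$ be a positive decreasing $C^1$ function on $[0,A]$, to be chosen later. The constants $c,C$ do not depend on it. With $dz=dx\,ds$, define
\[
H_k=\int_{L_k}\Bigl(\chi(u(x))\log\frac SN+\chi(v(s))\log\frac WE\Bigr)\,dz .
\]
This number is unchanged by normalization. We estimate $H_1+\dots+H_n$ in two ways. The first writes $H_k$ in terms of weighted entropies of $u'$ and $v'$, which are the marginal densities of the lobe.

\begin{proposition}\label{p:bounded}
The sums $\sum_{k=1}^nH_k$ are bounded independently of $n$.
\end{proposition}

\begin{proof}
We have $H_k=\mathcal S_k-\mathcal N_k+\mathcal W_k-\mathcal E_k$, where
\begin{align*}
\mathcal N_k&=\int_{L_k}\chi(u(x))\log\frac{N}{u'(x)}\,dz, &
\mathcal W_k&=\int_{L_k}\chi(v(s))\log\frac{W}{v'(s)}\,dz,\\
\mathcal S_k&=\int_{L_k}\chi(u(x))\log\frac{S}{u'(x)}\,dz, &
\mathcal E_k&=\int_{L_k}\chi(v(s))\log\frac{E}{v'(s)}\,dz .
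\end{align*}
These four numbers are unchanged by normalization. After normalizing at $k$ we have $0\le u'\le C$ on $X_k$, by Lemmas~\ref{l:lobes}(i) and~\ref{l:size}. Hence
$\int_{L_k}|\log u'|\,dz=\int_{X_k}u'|\log u'|\,dx\le C$, and similarly for $v'$. So all four numbers are at most $C\chi(0)$ in absolute value.

Let $x\in X_k$, $s=\gu(x)$ and $m=\gu'(x)$. By~\eqref{e:slope}, $u'(x)=m\,v'(s)$. When this number is positive, the affine map
\[
\sigma\mapsto y=x+(s-\sigma)/m
\]
sends $\bigl(h'(x),f'(x)\bigr)$ onto $\bigl((f^*)'(s),(h^*)'(s)\bigr)$. For all but countably many $x$, these intervals are the vertical section of $L_k$ at $x$ and the horizontal section of $L_{k+p}$ at $s$. Moreover
\[
\frac{N(x,\sigma)}{u'(x)}=\frac{y-x}{v'(s)}=\frac{W(y,s)}{v'(s)},\qquad u(x)=v(s).
\]
In $\mathcal N_k$, substitute $y$ for $\sigma$ in the inner integral and then $s$ for $x$ in the outer one. The factors $m$ cancel, and we get $\mathcal N_k=\mathcal W_{k+p}$. The same substitutions with $\gl$ give $\mathcal S_k=\mathcal E_{k-q}$. The sum therefore telescopes to at most $2(p+q)$ bounded terms.
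\end{proof}

For the second estimate we compare each lobe with a monotone curve running through it. For $t\in(0,A)$, put
\[
\xi_k(t)=\min\{x\in X_k:u(x)=t\},\qquad
\eta_k(t)=\min\{s\in Y_k:v(s)=t\},\qquad \gamma_k=(\xi_k,\eta_k).
\]
We omit the index $k$ when it is fixed. For $(x,s)\in L$, the point $x$ is the only point of $X$ at level $u(x)$, and $s$ is the only point of $Y$ at level $v(s)$. So $x=\xi(u(x))$ and $s=\eta(v(s))$. The lengths of the sections of $L$ show that, for integrable $\phi$,
\begin{equation}\label{e:push}
\int_L\phi(u(x))\,dz=\int_0^A\phi(t)\,dt=\int_L\phi(v(s))\,dz .
\end{equation}
Consequently the two sets
\[
U(t)=\{z\in L:u(x)\le t<v(s)\},\qquad V(t)=\{z\in L:v(s)\le t<u(x)\}
\]
have the same area. We denote it by $e(t)=e_k(t)$; it measures the thickness of the lobe at level $t$. For $z\in L$, let $B(z)$ be the open interval with endpoints $u(x)$ and $v(s)$. For every $t$, the set $Z(t)=\{z\in L:t\in B(z)\}$ agrees with $U(t)\cup V(t)$ up to a null set, so it has area $2e(t)$.

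Part (iv) of the next lemma is a weighted continuous counterpart of the Diaconis--Graham bound~\cite{DG} on the inversions of a permutation by its total displacement.

\begin{lemma}\label{l:curve}
The following hold in each lobe.
\begin{enumerate}[(i)]
\item $D_f(\gamma(t))\le e(t)$ for almost every $t$.
\item $\bigl(\xi(t_2)-\xi(t_1)\bigr)\bigl(\eta(t_2)-\eta(t_1)\bigr)\ge t_2-t_1-e(t_1)-e(t_2)$ for $t_1<t_2$.
\item For $z=(x,s)\in L$ and $Y(z)=\{\sigma\in Y:v(\sigma)\in B(z)\}$,
\[
\int_{Y(z)}\bigl|\chi(u(x))-\chi(v(\sigma))\bigr|\,d\sigma=\int_{B(z)}|\chi'(t)|\,|s-\eta(t)|\,dt .
\]
\item With the same notation,
\[
\int_{Y(z)}\chi(v(\sigma))\,\bigl|x-\xi(v(\sigma))\bigr|\,d\sigma\le\int_{B(z)}\chi(t)\,dt .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\xi,\eta$ for $\xi(t),\eta(t)$. By~\eqref{e:push}, $\xi$ is an abscissa of $L$ for almost every $t$. Then~\eqref{e:uv} gives $v(h'(\xi))<t<v(f'_-(\xi))$, so $h'(\xi)<\eta<f'_-(\xi)$. The number
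\[
D_f(\xi,\eta)=\sup_y\,\bigl[f(\xi)-f(y)-\eta(\xi-y)\bigr]
\]
is therefore the area of $\{(y,\sigma)\in I\times J:y<\xi,\ \eta<\sigma<f'_-(y)\}$. A point of this set satisfies $h'(y)\le h'(\xi)<\sigma$ and $\sigma\in Y$, so it belongs to $L$. It also satisfies $u(y)\le t<v(\sigma)$. Thus the set is contained in $U(t)$.

(ii) The set $\{z\in L:t_1<u(x)\le t_2\}$ has area $t_2-t_1$. Its points outside $V(t_1)\cup U(t_2)$ satisfy $t_1<v(s)\le t_2$, so they lie in $[\xi(t_1),\xi(t_2)]\times[\eta(t_1),\eta(t_2)]$.

(iii) Write the integrand on the left as the integral of $|\chi'|$ between $u(x)$ and $v(\sigma)$, and use Fubini's theorem. For all but countably many $t\in B(z)$, the set of $\sigma\in Y$ with $v(\sigma)$ between $t$ and $v(s)$ has length $|s-\eta(t)|$.

(iv) We first show that a point $(y,\sigma)\in X\times Y$ belongs to $L$ if
\begin{equation}\label{e:triangle}
u(x)\le u(y)<v(\sigma)\le v(s)\qquad\text{or}\qquad u(x)\ge u(y)>v(\sigma)\ge v(s).
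\end{equation}
In the first case $y\ge x$ and $\sigma\le s$, so $\sigma<f'_-(x)\le f'_-(y)$. Also $v(h'(y))\le u(y)<v(\sigma)$ with $h'(y)\in\cl Y$, so $h'(y)<\sigma$. The second case follows by transposition.

Taking $\sigma=s$ in~\eqref{e:triangle} shows that each value in $B(z)$ is taken by $u$ only once on $X$. Now let $\sigma\in Y(z)$. Every $y$ strictly between $x$ and $\xi(v(\sigma))$ then satisfies~\eqref{e:triangle}, so $(y,\sigma)\in L$. The left side of (iv) is thus at most the integral of $\chi(v(\sigma))$ over $L\cap(X\times Y(z))$. By~\eqref{e:push}, this integral equals the right side.
\end{proof}

\begin{proposition}\label{p:lower}
There are positive constants $c_0,C_0$, independent of $\chi$ and $n$, such that
\[
\sum_{k=1}^nH_k\ \ge\ \sum_{k=1}^n\int_0^A\Bigl(c_0|\chi'|\,e_k^{3/2}-C_0\,\chi\,e_k\Bigr)\,dt-C_0\,\chi(0).
\]
\end{proposition}

\begin{proof}
Put $\varphi=\log(S/N)$ and $\psi=\log(W/E)$. By~\eqref{e:push}, $H_k=M_k+R_k+R_k^*$, where
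\begin{align*}
M_k&=\int_0^A\chi(t)\,(\varphi+\psi)(\gamma_k(t))\,dt,\\
R_k&=\int_{L_k}\chi(u(x))\bigl[\varphi(x,s)-\varphi\bigl(x,\eta_k(u(x))\bigr)\bigr]\,dz,\\
R_k^*&=\int_{L_k}\chi(v(s))\bigl[\psi(x,s)-\psi\bigl(\xi_k(v(s)),s\bigr)\bigr]\,dz .
\end{align*}

\emph{The terms $M_k$ almost cancel.} Fix $t$ and omit it from the notation. By~\eqref{e:pq} and Lemma~\ref{l:g}, $\gu(\xi_k)=\eta_{k+p}$ and $\gl(\xi_k)=\eta_{k-q}$. Let $P_k$ and $Q_k$ be the values of $NE$ and $SW$ at $\gamma_k$. They lie in $[c,C]$, and $(\varphi+\psi)(\gamma_k)=\log Q_k-\log P_k$. By~\eqref{e:four},
\begin{align*}
P_k&=(\xi_{k+q}-\xi_k)(\eta_{k+p}-\eta_k)=2\epsilon-D_f(\gamma_k)-D_f(\xi_{k+q},\eta_{k+p}),\\
Q_l&=(\xi_l-\xi_{l-p})(\eta_l-\eta_{l-q})=2\epsilon-D_f(\gamma_l)-D_f(\xi_{l-p},\eta_{l-q}).
\end{align*}
For $k=l-p-q$ the last terms coincide. Hence $P_{l-p-q}\le Q_l+D_f(\gamma_l)$, and Lemma~\ref{l:curve}(i) gives $\log Q_l-\log P_{l-p-q}\ge-Ce_l$ for almost every $t$. Shifting the index in $\sum\log P_k$ by $p+q$ changes the sum by at most $C$. Therefore
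\begin{equation}\label{e:M}
\sum_{k=1}^nM_k\ge-C\sum_{k=1}^n\int_0^A\chi\,e_k\,dt-C\chi(0).
\end{equation}

\emph{The terms $R_k$ and $R_k^*$ have a positive main part.} Normalize at $k$, which changes none of $R_k,R_k^*,e_k$, and drop the index. By Lemma~\ref{l:size}, the function $K=\partial\varphi/\partial s=1/S+1/N$ satisfies
\[
c\le K\le C,\qquad |K(x,\sigma)-K(y,\sigma)|\le C|x-y|\qquad\text{on }X\times Y .
\]
Let $\kappa(z,r)$ be $1$ for $z\in U(r)$, $-1$ for $z\in V(r)$, and $0$ otherwise. For $z\in L$ and $\sigma\in Y$ we have
\[
\kappa(z,v(\sigma))=\mathbf 1_{\{\eta(u(x))\le\sigma\}}-\mathbf 1_{\{s\le\sigma\}}.
\]
Writing $r=v(\sigma)$, we obtain
\begin{align*}
R&=\int_Y\int_L\kappa(z,r)\,\chi(u(x))K(x,\sigma)\,dz\,d\sigma\\
&=\int_Y\int_L\kappa(z,r)\bigl[\chi(u(x))K(x,\sigma)-\chi(r)K(\xi(r),\sigma)\bigr]\,dz\,d\sigma .
\end{align*}
The second equality holds because the subtracted term does not depend on $z$ and $\int_L\kappa(z,r)\,dz=0$. The bracket equals
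\[
\bigl(\chi(u(x))-\chi(r)\bigr)K(x,\sigma)+\chi(r)\bigl(K(x,\sigma)-K(\xi(r),\sigma)\bigr).
\]
Since $\chi$ is decreasing, $\kappa(z,r)\bigl(\chi(u(x))-\chi(r)\bigr)\ge0$. So the integrand is at least
\[
|\kappa(z,r)|\,\Bigl[c\,\bigl|\chi(u(x))-\chi(r)\bigr|-C\chi(r)\,|x-\xi(r)|\Bigr].
\]
For fixed $z$, this expression vanishes for $\sigma\notin Y(z)\cup\{s\}$, and $|\kappa|=1$ for $\sigma\in Y(z)$. Integrate first in $\sigma$, using Lemma~\ref{l:curve}(iii) and (iv), and then in $z$. This gives
\[
R\ge c\int_0^A|\chi'(t)|\int_{Z(t)}|s-\eta(t)|\,dz\,dt-C\int_0^A\chi\,e\,dt .
\]
Transposition exchanges $\varphi$ and $\psi$. Hence $R^*$ satisfies the same inequality with $|x-\xi(t)|$ in place of $|s-\eta(t)|$.

The set $Z(t)$ has area $2e(t)$, while the square $|x-\xi(t)|+|s-\eta(t)|\le\sqrt{e(t)/2}$ has area $e(t)$. So the integral of $|x-\xi(t)|+|s-\eta(t)|$ over $Z(t)$ is at least $e(t)^{3/2}/\sqrt2$. It follows that
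\[
R+R^*\ge\int_0^A\bigl(c\,|\chi'|\,e^{3/2}-C\chi\,e\bigr)\,dt .
\]
Summing over $k$ and adding~\eqref{e:M} completes the proof.
\end{proof}

It remains to find one weight for which the positive term dominates in every lobe. We concentrate the weight near the level $t=0$. A lobe with $e(t)=O(t^2)$ would have infinite length, and the next proof is a uniform version of this observation.

\begin{lemma}\label{l:weight}
Let $\chi(t)=(t+\theta)^{-3}$. If $\theta\in(0,1)$ is small enough, then for all $k$
\[
\int_0^A\Bigl(c_0|\chi'|\,e_k^{3/2}-C_0\,\chi\,e_k\Bigr)\,dt\ge1 .
\]
\end{lemma}

\begin{proof}
Normalize at $k$. Put $w(t)=\sqrt{e(t)}/(t+\theta)$ and $d\nu=dt/(t+\theta)$ on $(0,A)$. The integral equals $\int(3c_0w^3-C_0w^2)\,d\nu$. Fix $\Lambda>0$ such that $3c_0w^3-C_0w^2\ge1$ for all $w\ge\Lambda$. We show that $\nu\{w\le\Lambda\}$ is bounded independently of $k$ and $\theta$.

For $\rho=\theta,2\theta,4\theta,\dots$ with $\rho<A+\theta$, consider the block of those $t\in(0,A)$ with $\rho\le t+\theta<2\rho$. Let $F_\rho$ be the part of the block where $w\le\Lambda$, and let $\ell_\rho$ be the oscillation of the increasing function $\xi+\eta$ on the block. By Lemma~\ref{l:size}, $\sum_\rho\ell_\rho\le C$.

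Put $\lambda=16\Lambda^2\rho^2$, so that $e\le\lambda/4$ on $F_\rho$. Choose a maximal subset of $F_\rho$ whose points are at mutual distance at least $\lambda$, and let $j$ be its cardinality. Between two consecutive chosen points, the increments of $\xi$ and $\eta$ have product at least $\lambda/2$ by Lemma~\ref{l:curve}(ii). Their sum is thus at least $\sqrt\lambda=4\Lambda\rho$, and $j\le1+\ell_\rho/(4\Lambda\rho)$. By maximality, $F_\rho$ has Lebesgue measure at most $2\lambda j$. Hence
\[
\nu(F_\rho)\le2\lambda j/\rho\le32\Lambda^2\rho+8\Lambda\ell_\rho .
\]
Since $\sum\rho\le2(A+1)$, we get $\nu\{w\le\Lambda\}\le C$. The total mass of $\nu$ is $\log(1+A/\theta)$, so
\[
\int(3c_0w^3-C_0w^2)\,d\nu\ge\log(1+A/\theta)-(1+C_0\Lambda^2)\,C .
\]
The right side does not depend on $k$ and tends to $+\infty$ as $\theta\downarrow0$.
\end{proof}

We can now answer the question of the introduction.

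\begin{theorem}\label{t:uni}
Let $f,h\in\Gamma_0(\R)$ and $\epsilon,\delta>0$ satisfy $\gph\partial_\epsilon f=\gph\partial_\delta h$. Then $h=f+\alpha$ for some $\alpha\in\R$. Moreover $\epsilon=\delta$, unless $f$ is affine on $\R$ or $\dom f$ is a singleton.
\end{theorem}

\begin{proof}
The two exceptional cases were handled in Section~\ref{s:prel}. By Proposition~\ref{p:closed} we may assume that $I$ and $J$ are open, and then $\epsilon=\delta$ by Lemma~\ref{l:g}. Suppose $u$ is not constant, and take the weight of Lemma~\ref{l:weight}. Proposition~\ref{p:lower} gives $\sum_{k=1}^nH_k\ge n-C_0\chi(0)$ for all $n$. This contradicts Proposition~\ref{p:bounded}.
\end{proof}

For $\epsilon=0$, an inclusion between the graphs is enough. Also, either bound of $\partial f$ on an open subinterval of the domain determines $f$ there up to a constant. The following examples show that none of this survives for a fixed $\epsilon>0$.

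\begin{example}[Inclusion is not enough]\label{x:incl}
Let $\epsilon=1/2$ and $h(x)=x^2/2$, so that $\partial_\epsilon h(x)=[x-1,x+1]$. Let $f$ be the piecewise linear interpolant of $h$ at the integers. As $f-h$ has period $1$, we have $f(x\pm1)-f(x)+\epsilon=1\pm x$. By Fact~\ref{f:support}, $\partial_\epsilon f(x)\subset\partial_\epsilon h(x)$ for every $x$, although $f-h$ is not constant. In particular, the inclusion and intersection criteria of~\cite{HM} fail for a single $\epsilon$.
\end{example}

\begin{example}[One curve is not enough]
Let $f$ be the indicator function of $(-\infty,0]$, and let $h(x)=f(x)+\max(0,x+\epsilon)$. Both are PLQ functions whose conjugates have domain $[0,\infty)$, and every $x\le0$ is an $\epsilon$-minimizer of both. So $\inf\partial_\epsilon f=\inf\partial_\epsilon h=0$ on the common domain.
\end{example}

\begin{example}[The result is not local]
Let $\epsilon=1/2$ and $f(x)=x^2/2$. Take a smooth function $\beta\not\equiv0$ supported in $[-1/4,1/4]$ with $|\beta''|<1$. Put
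\[
\phi(s)=s^2/2-\beta(s-1)-\beta(s+1),\qquad h=\phi^*+\beta .
\]
Then $\phi$ is convex and $\phi^*=f$ on $[-3/4,3/4]$. So $h$ is convex, and $h^*=\phi$ outside $[-1/4,1/4]$. For $|x|\le1/2$ this gives $D_h(x,x\pm1)=1/2$. Hence $\partial_\epsilon h=\partial_\epsilon f$ on $[-1/2,1/2]$, while $h-f=\beta$ there.
\end{example}

\section{Extension to multivariate functions}\label{s:ext}

By Fact~\ref{f:support}, the graph of $\partial_\epsilon f$ determines the corresponding graph for the restriction of $f$ to any line. No qualification condition is needed, so Theorem~\ref{t:uni} carries over to every dimension.

\begin{theorem}\label{t:lcs}
Let $\mathcal X$ be a real Hausdorff locally convex space, and let $f,h\in\Gamma_0(\mathcal X)$ and $\epsilon,\delta>0$ satisfy $\gph\partial_\epsilon f=\gph\partial_\delta h$. Then $h=f+\alpha$ for some $\alpha\in\R$. Moreover $\epsilon=\delta$, unless $\dom f$ is an affine subspace on which $f$ is affine.
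\end{theorem}

\begin{proof}
The two functions have the same domain. Let $x\ne y$ belong to it, put $d=y-x$, and define $\tilde f(t)=f(x+td)$ and $\tilde h(t)=h(x+td)$. Apply Fact~\ref{f:support} in $\mathcal X$ with directions $\pm d$, and in $\R$ with directions $\pm1$. This shows that the closed intervals $\partial_\epsilon\tilde f(t)$ and $\partial_\delta\tilde h(t)$ have the same endpoints for every $t\in\dom\tilde f$. Theorem~\ref{t:uni} gives $f(x)-h(x)=f(y)-h(y)$. If $\epsilon\ne\delta$, it also shows that $f$ is finite and affine on the whole line through any two points of its domain.
\end{proof}

Attouch's theorem~\cite[Theorem~12.35]{RW} relates the epi-convergence of convex functions to the convergence of the graphs of their subdifferentials; see~\cite{VV} for related work on $\epsilon$-subgradients. Uniqueness and compactness give a version with one tolerance. It shows that $f$ depends continuously on $\gph\partial_\epsilon f$.

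\begin{corollary}\label{c:attouch}
Fix $\epsilon>0$, and let $f_n,f\in\Gamma_0(\R^d)$. Then $\gph\partial_\epsilon f_n\to\gph\partial_\epsilon f$ in the sense of Painlev\'e--Kuratowski if and only if $f_n+\alpha_n$ epi-converges to $f$ for some constants $\alpha_n$.
\end{corollary}

\begin{proof}
Suppose that $f_n+\alpha_n$ epi-converges to $f$. Conjugation preserves epi-convergence in $\Gamma_0(\R^d)$ \cite[Theorem~11.34]{RW}, so $D_{f_n}$ epi-converges to $D_f$. The outer limit of the sets $\{D_{f_n}\le\epsilon\}$ is then contained in $\{D_f\le\epsilon\}$, and their inner limit contains $\{D_f<\epsilon\}$. The latter set is dense in the former, since $D_f(x,\cdot)$ is convex with infimum $0$ for $x\in\dom f$. So the graphs converge.

Conversely, suppose that the graphs converge. Choose $(x_n,s_n)\in\gph\partial_\epsilon f_n$ tending to some $(x,s)$, and add constants so that $f_n(x_n)=0$. Then $f_n\ge\langle s_n,\cdot-x_n\rangle-\epsilon$. Every subsequence has a further subsequence that epi-converges to an lsc convex function $h$ \cite[Theorems~7.6 and~7.17]{RW}. This function is proper, because $h(x)\le0$ and $h\ge\langle s,\cdot-x\rangle-\epsilon$. By the first part and Theorem~\ref{t:lcs}, $h=f+\alpha$ for some $\alpha$.

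The functional $\mu(\phi)=\min(\phi+\|\cdot\|^2/2)$ is continuous under epi-convergence in $\Gamma_0(\R^d)$ \cite[Theorem~7.37]{RW}. Put $\alpha_n=\mu(f)-\mu(f_n)$. Along the subsequence above, $\alpha_n\to-\alpha$, so $f_n+\alpha_n$ epi-converges to $f$. Since the first subsequence was arbitrary, the whole sequence does.
\end{proof}

\section{Conclusion and future work}\label{s:conc}

Passing from a proper lsc convex function to the graph of one $\epsilon$-subdifferential loses only the additive constant, however large $\epsilon$ is. In particular, the two curves computed in~\cite{KL} identify a PLQ function, up to that constant, among all proper lsc convex functions.

The proof is by contradiction, and it gives neither a reconstruction algorithm nor a rate in Corollary~\ref{c:attouch}. Two further questions are to characterize the pairs of curves $(\gl,\gu)$ that can occur, and to describe the univariate functions for which inclusion of the graphs already forces equality. Example~\ref{x:incl} shows that some piecewise linear functions with infinitely many pieces do not have this property.

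\begin{thebibliography}{BMLR10}

\bibitem[BHL17]{BHL} A.~Bajaj, W.~Hare, and Y.~Lucet. Visualization of the $\epsilon$-subdifferential of piecewise linear-quadratic functions. \emph{Comput. Optim. Appl.}, 67:421--442, 2017.

\bibitem[BCD18]{BCD} T.~Z. Boulmezaoud, P.~Cieutat, and A.~Daniilidis. Gradient flows, second-order gradient systems and convexity. \emph{SIAM J. Optim.}, 28:2049--2066, 2018.

\bibitem[BR65]{BR} A.~Br{\o}ndsted and R.~T. Rockafellar. On the subdifferentiability of convex functions. \emph{Proc. Amer. Math. Soc.}, 16:605--611, 1965.

\bibitem[BMLR10]{BMR} R.~S. Burachik, J.~E. Mart\'inez-Legaz, and M.~Rocco. On a sufficient condition for equality of two maximal monotone operators. \emph{Set-Valued Var. Anal.}, 18:327--335, 2010.

\bibitem[CGH18]{CGH} R.~Correa, Y.~Garc\'ia, and A.~Hantoute. Nonconvex integration using $\epsilon$-subdifferentials. \emph{Optimization}, 67:2205--2227, 2018.

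\bibitem[DG77]{DG} P.~Diaconis and R.~L. Graham. Spearman's footrule as a measure of disarray. \emph{J. Roy. Statist. Soc. Ser. B}, 39:262--268, 1977.

\bibitem[Gar06]{G} R.~J. Gardner. \emph{Geometric Tomography}. Cambridge University Press, second edition, 2006.

\bibitem[HML12]{HM} A.~Hantoute and J.~E. Mart\'inez-Legaz. Characterization of Lipschitz continuous DC functions. arXiv:1201.1759, 2012.

\bibitem[HU80]{HU} J.-B. Hiriart-Urruty. Lipschitz $r$-continuity of the approximate subdifferential of a convex function. \emph{Math. Scand.}, 47:123--134, 1980.

\bibitem[KL18]{KL} D.~Kumar and Y.~Lucet. Computation of the epsilon-subdifferential of convex piecewise-defined functions in optimal worst-case time. arXiv:1803.01074, 2018. Published in \emph{Set-Valued Var. Anal.}, doi:10.1007/s11228-018-0476-5.

\bibitem[MT05]{MT} S.~Marcellin and L.~Thibault. Integration of $\epsilon$-Fenchel subdifferentials and maximal cyclic monotonicity. \emph{J. Global Optim.}, 32:83--91, 2005.

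\bibitem[PSV21]{PSV} P.~P\'erez-Aros, D.~Salas, and E.~Vilches. Determination of convex functions via subgradients of minimal norm. \emph{Math. Program.}, 190:561--583, 2021.

\bibitem[Roc70]{R} R.~T. Rockafellar. On the maximal monotonicity of subdifferential mappings. \emph{Pacific J. Math.}, 33:209--216, 1970.

\bibitem[RW98]{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem[VV94]{VV} A.~Verona and M.~E. Verona. Epiconvergence and $\epsilon$-subgradients of convex functions. \emph{J. Convex Anal.}, 1:87--100, 1994.

\bibitem[Z\u{a}l02]{Z} C.~Z\u{a}linescu. \emph{Convex Analysis in General Vector Spaces}. World Scientific, 2002.

\end{thebibliography}

\end{document}
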